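# Smoothing by random compression and the complexity of Semidefinite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that the minimal eigenvalue of a symmetric matrix restricted to $r$ random vectors can replace the logarithmic barrier of the whole matrix. This gives a randomized method of spectral bundle type. It solves a linear matrix inequality of size $n$ in $m$ variables by solving about $\sqrt{n/r}$ inequalities of size $r$, for any $r$ exceeding $m$ by a logarithmic factor. A variant works down to $r\approx\sqrt m$. Applying the method recursively, we solve dense semidefinite programs with $m\le n$ to high accuracy in $m^{7/8}n^{9/4}+m^{43/16}n^{1/2}$ arithmetic operations, up to logarithms and an arbitrarily small power of $n$. This improves the best known bound for $m=n^\beta$ whenever $\frac25<\beta\le1$. For $m=n$, the exponent drops from $13/4$ to $51/16$. For $m\le n^{8/9}$, solving the problem costs essentially as much as multiplying all its data matrices by one square matrix. In this range the complexity is therefore almost linear if the exponent of matrix multiplication is two.

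**Keywords:** semidefinite optimization, complexity theory, smoothing technique, spectral bundle method, random matrices, interior-point methods.

## 1 Introduction

**Motivation.** There are two classical ways to simplify an extreme eigenvalue of a large matrix. Nesterov [14] replaces it by a smooth symmetric function of the spectrum. Spectral bundle methods [10] keep the eigenvalue, but restrict the matrix to $r$ vectors. Section 4 of [14] points out that the two approaches resemble each other, and that no complexity analysis was available to guide the choice of $r$. Since then, spectral bundle methods have been shown to converge sublinearly in general, and linearly under additional regularity assumptions [9]. Smoothing in relative scale has been combined with randomization [16]. On general problems, all these bounds are polynomial in the inverse accuracy.

The best bounds for high accuracy come from interior-point methods [15]. For $m\le n$ dense matrices of size $n$, Jiang, Kathuria, Lee, Padmanabhan and Song [11] reduced the amortized cost of each of the $\sqrt n$ iterations to $mn^2+n^\omega$. Song and Zhang obtained the total bounds $n^{9/4}+m^{3/2}n^2$ in [19] and, for $m\ge\sqrt n$, $mn^{9/4}$ in [20]. In Linear Optimization, the whole problem costs about as much as one Newton step [8], [5]. It is natural to ask for the same in the semidefinite case.

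In this paper we turn the resemblance noticed in [14] into a pair of inequalities. If the $r$ vectors are Gaussian in the metric of the current slack matrix, then the restriction acts as a smoothing: its minimal eigenvalue is a model of the function $\ln\det$. One call to the model gives as much guaranteed progress as about $r$ damped Newton steps. Moreover, the model is again a linear matrix inequality, so the construction can be repeated. The resulting exponents of $n$ are as follows.

| $m$ | $n^{1/2}$ | $n^{2/3}$ | $n^{8/9}$ | $n$ |
|---|---|---|---|---|
| Size of the input | 2.5 | 2.667 | 2.889 | 3 |
| [19], [20] | 2.75 | 2.917 | 3.139 | 3.25 |
| This paper | 2.688 | 2.834 | 3.028 | 3.188 |

Several earlier ideas are related to ours. Recursion on a random subset of constraints is due to Clarkson [7]. Bluhm and Stilck França [3] compress a semidefinite program once by a random positive map, with an additive error depending on the trace norms of the data. Needell, Swartworth and Woodruff [13] use Gaussian compressions to test one fixed matrix for semidefiniteness. Ahmadi and Hall [1] solve a sequence of cheaper conic problems in a changing basis, and Pilanci and Wainwright [18] sketch the Hessian in Newton's method. Our model is conic instead of quadratic, and this permits the long steps.

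**Contents.** In Section 2 we compare the minimal eigenvalue of a random compression with the logarithmic barrier (Lemma 1 and Theorem 1). In Section 3 we present the method and bound its number of iterations (Theorem 2). These sections need only standard properties of Gaussian matrices, which are collected in the Appendix. In Section 4 we estimate the cost of the recursion (Theorem 3). There we use known exponents of matrix multiplication, and we solve the smallest subproblems by the algorithm of [20]. In Section 5 we apply the result to general semidefinite programs and to the spectral radius problem of [14]. For $m$ close to $n$ we do not reach the cost of a single matrix product: at $m=n$, a factor $n^{1/16}$ separates our bound from the bound $n^{25/8}$ for that product.

**Notation.** The space of symmetric $n\times n$ matrices is $\mathcal S_n$, with inner product $\langle X,Y\rangle=\operatorname{tr}XY$. We write $\|X\|_{(p)}$ for the $l_p$-norm of the singular values of $X$, and $\|X\|_\infty$ for the largest one. For $X\in\mathcal S_n$, the matrix $[X]_a$ is obtained by replacing each eigenvalue $\lambda$ by $\min\{\lambda,a\}$. A matrix is *Gaussian* if its entries are independent standard normal variables. The symbols $c_1,c_2,\dots$ denote positive absolute constants. Given $A_1,\dots,A_m\in\mathcal S_n$, we put
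$$A(y)=\sum_{i=1}^m y^{(i)}A_i,\qquad y\in R^m .$$

As in [20], we count exact arithmetic operations, comparisons, square roots and Gaussian samples at unit cost. We do not study bit complexity. A cost is $O^*(U)$ if, for every fixed $\zeta>0$, the method can be tuned to use $O(n^\zeta U)$ operations, times a power (depending on $\zeta$) of the logarithms specified in the statement.

## 2 Minimal eigenvalue of a random compression

Fix integers $J$ and $q$ with $1\le J\le q\le n/3$, and denote
$$r=3q,\qquad g=\frac qJ\ge1,\qquad \gamma=\frac1{32}.$$
Let $G_1,\dots,G_J$ be independent Gaussian $n\times r$ matrices, and let $G$ be the $nJ\times r$ matrix obtained by stacking them. The *random compression* is the linear map
$$\Phi(X)=\frac1J\sum_{j=1}^JG_j^TXG_j=\frac1J\,G^T(I_J\otimes X)\,G\ \in\mathcal S_r,\qquad X\in\mathcal S_n. \tag{2.1}$$
The main case is $J=1$. Larger values of $J$ are needed only when $r$ is small compared with $m$. By (6.3), with probability at least $1-e^{-r}$ we have $\|G\|_\infty\le4\sqrt{nJ}$, and then
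$$\|\Phi(X)\|_\infty\le16n\|X\|_\infty\quad\text{for all }X\in\mathcal S_n. \tag{2.2}$$

We start with a lower bound, which will be needed at one point only.

**Lemma 1** *Let $R\ge1$ and $-I_n\prec X\preceq RI_n$. With probability at least $1-e^{-r}$,*
$$\lambda_{\min}(\Phi(X))\ \ge\ \ln\det(I_n+X)-480\,g\ln(1+R). \tag{2.3}$$

**Proof:**
Put $a=2\ln(1+R)\ge1$ and $B=I_J\otimes[X]_a$. Then $\|B\|_\infty\le a$ and $J\Phi(X)\succeq G^TBG$. By (6.4), with probability at least $1-e^{-r}$,
$$J\lambda_{\min}(\Phi(X))\ \ge\ \operatorname{tr}B-8\sqrt r\,\|B\|_{(2)}-16ar\ \ge\ \operatorname{tr}B-\frac1{4a}\|B\|_{(2)}^2-80ar .$$
Let $\lambda$ be an eigenvalue of $X$, and let $b=\min\{\lambda,a\}$. If $\lambda\le a$, then
$$\lambda-\ln(1+\lambda)=\int_0^\lambda\frac{s\,ds}{1+s}\ \ge\ \frac{\lambda^2}{2(1+a)}\ \ge\ \frac{\lambda^2}{4a}.$$
If $\lambda>a$, then $b-\frac{b^2}{4a}=\frac34a\ge\ln(1+R)$. In both cases $b-\frac{b^2}{4a}\ge\ln(1+\lambda)$. Summing over the eigenvalues and dividing by $J$ gives (2.3). □

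The opposite bound must hold for a whole family of matrices, so it requires a much smaller probability of failure.

**Lemma 2** *Let $B\in\mathcal S_N$ be diagonal, with $\|B\|_\infty\le1$ and $\|B\|_{(2)}^2\le q$. Assume that either $B$ has at least $J$ entries equal to $-1$, or $\|B\|^2_{(2)}=q$. Let $W$ be a Gaussian $N\times2q$ matrix. With probability at least $1-4e^{-c_1Jq}$,*
$$\lambda_{\min}(W^TBW)\le\operatorname{tr}B-\frac q8 .$$

**Proof:**
If $U$ has $p$ orthonormal columns, then
$$\lambda_{\min}(W^TBW)\le\tfrac1p\operatorname{tr}(U^TW^TBWU). \tag{2.4}$$

In the first case, write $B=\operatorname{Diag}(-I_J,B_1)$, and split the rows of $W$ accordingly into $W_0$ and $W_1$. Let the $J$ columns of $U$ be an orthonormal basis of the row space of $W_0$. Then $H=W_1U$ is Gaussian, and (2.4) gives
$$\lambda_{\min}(W^TBW)\le-\tfrac1J\|W_0\|_{(2)}^2+\tfrac1J\operatorname{tr}(H^TB_1H).$$
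Apply (6.1) to both terms with $p=J$ and $u=Jq/400$. With probability at least $1-2e^{-u}$, the first term is at most $-2q+\frac q4$, and the second is at most $\operatorname{tr}B_1+\frac q4$. Since $\operatorname{tr}B_1=\operatorname{tr}B+J\le\operatorname{tr}B+q$, the statement follows.

In the second case, write $W=(F,H)$, where both blocks have $q$ columns. Choose an orthogonal matrix $O$ with $\operatorname{tr}(F^TBHO)=-\|F^TBH\|_{(1)}$, and let $U^T=\frac1{\sqrt2}(I_q,O^T)$. Then (2.4) becomes
$$\lambda_{\min}(W^TBW)\le\tfrac1{2q}\operatorname{tr}(W^TBW)-\tfrac1q\|F^TBH\|_{(1)} .$$
By (6.1), the first term is at most $\operatorname{tr}B+\frac q8$ with probability at least $1-e^{-q^2/400}$. By Lemma 4 in the Appendix, $\|F^TBH\|_{(1)}\ge q^2/4$ with probability at least $1-3e^{-c_1q^2}$. It remains to use $q\ge J$ and to take $c_1\le\frac1{400}$. □

We call $X\in\mathcal S_n$ *normalized* if
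$$\lambda_{\min}(X)\ge-1,\qquad\|[X]_1\|_{(2)}^2\le g,$$
and at least one of these inequalities is tight. The positive eigenvalues of such a matrix can be arbitrarily large. By continuity, every matrix with a negative eigenvalue has a normalized positive multiple. Note also that $\|X\|_{(2)}\ge1$ for normalized $X$.

**Corollary 1** *If $X$ is normalized, then with probability at least $1-4e^{-c_1Jq}$,*
$$\lambda_{\min}(\Phi(X))\le\operatorname{tr}[X]_1-\frac g8 .$$

**Proof:**
By rotational invariance, we may assume that $X$ is diagonal. Put $D=I_J\otimes X$ and $B=I_J\otimes[X]_1$. The matrix $B$ satisfies the assumptions of Lemma 2. At most $q$ entries of $D$ exceed one. Choose a $3q\times2q$ matrix $U$ with orthonormal columns, which are orthogonal to the corresponding rows of $G$ and depend on these rows only.

These rows vanish in $GU$, and the other rows of $GU$ form a Gaussian matrix. Replacing the zero rows by new independent Gaussian rows, we get a Gaussian matrix $W$ with $U^TG^TDGU\preceq W^TBW$. Hence $J\lambda_{\min}(\Phi(X))\le\lambda_{\min}(W^TBW)$, and Lemma 2 applies. □

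**Theorem 1** *Let $\mathcal D\subseteq\mathcal S_n$ be a subspace of dimension at most $m$, and let $R\ge1$. Outside an event of probability at most*
$$e^{-r}+4(1+544nR)^m e^{-c_1Jq},$$
*inequality (2.2) holds, and every normalized $X\in\mathcal D$ with $X\preceq RI_n$ satisfies*
$$\ln\det(I_n+\gamma X)\ \ge\ \gamma\,\lambda_{\min}(\Phi(X))+\gamma^2g. \tag{2.5}$$

**Proof:**
These matrices lie in the ball of radius $R$ of the space $(\mathcal D,\|\cdot\|_\infty)$. Choose among them a maximal subset with pairwise distances greater than $\epsilon=\frac1{272n}$. By comparison of volumes, it has at most $(1+2R/\epsilon)^m$ elements. Assume that (2.2) holds, and that the conclusion of Corollary 1 holds for each of these elements.

The functions $\lambda_{\min}(\Phi(X))$ and $\operatorname{tr}[X]_1$ are Lipschitz continuous in the norm $\|\cdot\|_\infty$, with constants $16n$ and $n$. Since $17n\epsilon\le\frac g{16}$, all matrices in question satisfy
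$$\operatorname{tr}[X]_1\ge\lambda_{\min}(\Phi(X))+\tfrac g{16}=\lambda_{\min}(\Phi(X))+2\gamma g .$$
Finally, $\ln(1+s)\ge s-s^2$ for $|s|\le\frac12$. Therefore
$$\ln\det(I_n+\gamma X)\ge\ln\det(I_n+\gamma[X]_1)\ge\gamma\operatorname{tr}[X]_1-\gamma^2g,$$
and (2.5) follows. □

Theorem 1 is useful when $Jr$ exceeds $m$ by a logarithmic factor. A condition of this kind is necessary. Indeed, let $\mathcal D$ consist of the matrices $e_1a^T+ae_1^T$, where $a$ runs over an $m$-dimensional subspace orthogonal to $e_1$. If $m>Jr$, then $\Phi$ vanishes at some normalized $X\in\mathcal D$, and (2.5) fails there. Since $J\le q$, the smallest admissible $r$ is about $\sqrt m$. This is the order of the Barvinok–Pataki bound [2], [17] on the rank of a dual solution.

## 3 Randomized spectral bundle method

It is convenient to work with the following problem, in which $0<\delta\le\frac12$.

**Problem $\mathcal P(A,\delta)$.** *Find one of the following:*

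(a) *a vector $y\in R^m$ with $A(y)\succ0$;*

(b) *a matrix $Z\succeq0$ with $\operatorname{tr}Z=1$ and $|\langle Z,A(h)\rangle|\le\delta\|A(h)\|_\infty$ for all $h\in R^m$.*

Answer (b) proves that the range of $A$ contains no positive definite matrix with condition number below $1/\delta$. We make no assumptions on the data. We say that a randomized method *solves* $\mathcal P(A,\delta)$ if it gives a correct answer with probability at least $1-\delta$.

Let us separate the trace:
$$\tau(h)=\tfrac1n\operatorname{tr}A(h),\quad\bar A(h)=A(h)-\tau(h)I_n,\quad S(y)=I_n+\bar A(y),\quad\mu(y)=1-\tau(y).$$
Then $\operatorname{tr}S(y)=n$ and $A(y)=S(y)-\mu(y)I_n$. Thus any point with $S(y)\succ0$ and $\mu(y)\le0$ is an answer of type (a). Until such a point is found, we stay in the convex set
$$Q=\{y:\ S(y)\succ0,\ \mu(y)>0\},$$
which contains the origin. Denote $\mu_*=\inf_Q\mu\in[0,1]$ and
$$f_t(y)=t(\mu(y)-\mu_*)-\ln\det S(y),\qquad f_t^*=\inf_{y\in Q}f_t(y),\qquad t>0.$$
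The method uses only the gradient of $f_t$, so it does not need $\mu_*$.

Since $\det S(y)\le1$ on $Q$, the value $f^*_t$ is nonnegative. It is also nondecreasing in $t$. Considering the points $(1-\frac1t)y$ with $y\in Q$ and $\mu(y)\to\mu_*$, we get
$$f_t^*\le1+n\ln t,\qquad t\ge1. \tag{3.1}$$

Define the parameters
$$L=\ln\frac n\delta,\quad\alpha=\sqrt{\frac gn},\quad\bar t=\frac{20n}\delta,\quad\eta=\frac{\gamma^2}{8\bar t},\quad R=\frac n\eta,\quad\delta_+=c_2\Big(\frac\delta n\Big)^3 .$$
The constant $c_2$ is small. In particular, it ensures $\delta_+\le\frac\eta{64n^2}$.

> **Set** $y=0$, $t=1$. **Repeat:** (3.2)
>
> 1. Compute $P$ with $P^TS(y)P=I_n$, and denote $\Delta(h)=P^T\bar A(h)P$. Draw a new compression (2.1), and form the model
> $$M(h)=\Phi(\Delta(h))+t\,\tau(h)I_r\ \in\mathcal S_r,\qquad h\in R^m .$$
>
> 2. Solve $\mathcal P(M,\delta_+)$.
>
> 3. *Descent step: the answer is a vector $h$.* If $\bar A(h)=0$, return $h$.> Otherwise, set $s=\gamma/\|\Delta(h)\|_{(2)}$. Double $s$ as long as $S(y+2sh)\succ0$ and $\langle\nabla f_t(y+2sh),h\rangle\le0$.
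> If $\mu(y+sh)\le0$, return $y+sh$. Otherwise, replace $y$ by $(1-\eta)(y+sh)$.
>
> 4. *Null step: the answer is a matrix $Z$.* If $t<\bar t$, replace $t$ by $(1+\alpha)t$.
> Otherwise, put $Y=\frac1J\sum_jPG_jZG_j^TP^T$, and return
> $$Z_+=\frac{Y+\frac1n(t-\operatorname{tr}Y)_+I_n}{\max\{t,\operatorname{tr}Y\}} .$$

For $J=1$, the model sees the data through the $r$ columns of $PG_1$. These are Gaussian vectors with covariance $S(y)^{-1}$. They replace the accumulated eigenvectors of the classical scheme [10], and are drawn anew at each iteration.

**Theorem 2** *Let $q\ge c_3L$ and $Jq\ge c_3mL$, where $c_3$ is a sufficiently large absolute constant. Then method (3.2) solves $\mathcal P(A,\delta)$ within*
$$K=c_4L^2\sqrt{\frac{nJ}{q}} \tag{3.3}$$
*iterations.*

**Proof:**
All iterates satisfy $y\in Q$, $S(y)\succeq\eta I_n$ and $t\le2\bar t$. Note that $I_n+\Delta(h)=P^TS(y+h)P$. Hence
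$$f_t(y)-f_t(y+h)=t\,\tau(h)+\ln\det(I_n+\Delta(h)). \tag{3.4}$$
If $\Delta(h)\succeq-I_n$, then $0\preceq S(y+h)\preceq nI_n$, and therefore $\Delta(h)\preceq RI_n$.

For each $t$, fix a point $y_t\in Q$ with $f_t(y_t)\le f_t^*+1$. Call an iteration *regular* if the following conditions hold.

- The conclusions of Theorem 1 are valid for $\mathcal D=\{\Delta(h):h\in R^m\}$.
- Inequality (2.3) is valid for $X=\Delta(y_t-y)$.
- The answer at Step 2 is correct.

We have $\ln(1+544nR)=O(L)$ and $\ln\frac1{\delta_+}=O(L)$. So, for large $c_3$, an iteration is irregular with conditional probability at most $2\delta_+$. For small $c_2$, we have $2K\delta_+\le\delta$. It remains to show that a sequence of regular iterations ends with a correct answer within $K$ steps, where $c_4$ does not depend on $c_2$ and $c_3$.

**1. Descent steps.** Here $M(h)\succ0$. If $\bar A(h)=0$, then $\tau(h)>0$, and $A(h)\succ0$.

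Otherwise, the traceless matrix $\bar A(h)$ has a negative eigenvalue, and so does $\Delta(h)$. Step 3 does not depend on the scale of $h$, so we may assume that $\Delta(h)$ is normalized. By (3.4) and (2.5),
$$f_t(y)-f_t(y+\gamma h)\ \ge\ \gamma\lambda_{\min}(M(h))+\gamma^2g\ \ge\ \gamma^2g .$$
The function $\varphi(s)=f_t(y+sh)$ is strictly convex, and it tends to infinity at a finite positive value of $s$. Let $s_*>0$ be its minimizer. The initial step $s_0=\gamma/\|\Delta(h)\|_{(2)}$ does not exceed $\gamma$.

If $s_0>s_*$, the search stops at $s_0$, and $\varphi(s_0)\le\varphi(\gamma)$. If $s_0\le s_*$, it stops in the interval $(s_*/2,s_*]$, and by convexity it attains at least half of the best decrease. In both cases $f_t$ falls by at least $\gamma^2g/2$.

The contraction towards the origin increases $f_t$ by at most $\eta f_t(0)\le2\eta\bar t=\gamma^2/4$. Thus every descent step that does not end the method decreases $f_t$ by at least $\gamma^2g/4$.

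**2. Null steps.** Fix any $h$, and let $z=\langle Z,M(h)\rangle$. Since $\operatorname{tr}Z=1$,
$$M(h)-zI_r=\Phi(\Delta(h))-\langle Z,\Phi(\Delta(h))\rangle I_r .$$
By (2.2), the norm of this matrix is at most $\frac{32n}\eta\|\bar A(h)\|_\infty$. Now the inequality $|z|\le\delta_+\|M(h)\|_\infty$ and the choice of $\delta_+$ imply
$$|\langle Z,M(h)\rangle|\le\tfrac1n\|\bar A(h)\|_\infty,\qquad h\in R^m. \tag{3.5}$$
Take $h=y_t-y$. Then $\|\bar A(h)\|_\infty=\|S(y_t)-S(y)\|_\infty\le n$. By (3.5), (2.3) and (3.4),
$$1\ge\langle Z,M(h)\rangle\ge\lambda_{\min}(M(h))\ge f_t(y)-f_t(y_t)-480\,g\ln(1+R).$$
Hence, at every null step,
$$f_t(y)\le f_t^*+\Gamma,\qquad\Gamma\stackrel{\rm def}=2+480\,g\ln(1+R)=O(gL). \tag{3.6}$$

**3. Number of steps.** Denote $t_i=(1+\alpha)^i$ for $i\ge-1$. Suppose that $t$ has been increased $k$ times. Then $k=O(L/\alpha)$.

The function $f_t(y)$ is affine in $t$. If $t$ passes from $t_i$ to $t_{i+1}$ at the point $y$, then by (3.6)
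$$f_{t_{i+1}}(y)-f_{t_i}(y)=(1+\alpha)\big(f_{t_i}(y)-f_{t_{i-1}}(y)\big)\le(1+\alpha)\big(\Gamma+f^*_{t_i}-f^*_{t_{i-1}}\big).$$
So all null steps together increase the value $f_t(y)$ by at most $2k\Gamma+(1+\alpha)f^*_{t_k}$. This value was initially at most one, and it is now at least $f^*_{t_k}$. In view of (3.1), the total decrease over the descent steps is at most
$$1+2k\Gamma+\alpha f^*_{t_k}=O\Big(\frac{gL^2}\alpha+\alpha nL\Big)=O\big(L^2\sqrt{ng}\big).$$
By Item 1, there are $O(L^2\sqrt{n/g})$ descent steps. This gives (3.3).

**4. The certificate.** Every returned vector is a correct answer of type (a). Suppose that the method returns $Z_+$. By construction, $Z_+\succeq0$ and $\operatorname{tr}Z_+=1$. Moreover,
$$\langle Z,M(h)\rangle=\langle Y,\bar A(h)\rangle+t\,\tau(h)=\langle Y,A(h)\rangle+(t-\operatorname{tr}Y)\tau(h). \tag{3.7}$$
Substitute $h=-y$, for which $\bar A(h)=I_n-S(y)$. Using (3.5), (2.2) and $\tau(y)<1$, we obtain
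$$\operatorname{tr}Y\le1+\langle Y,S(y)\rangle+t=1+\langle Z,\Phi(I_n)\rangle+t\le1+16n+t .$$
For arbitrary $h$, identity (3.7) can be written as
$$\max\{t,\operatorname{tr}Y\}\,\langle Z_+,A(h)\rangle=\langle Z,M(h)\rangle+(\operatorname{tr}Y-t)_+\,\tau(h).$$
Since $|\tau(h)|\le\|A(h)\|_\infty$ and $\|\bar A(h)\|_\infty\le2\|A(h)\|_\infty$, the right-hand side is at most $20n\|A(h)\|_\infty$ in absolute value. As $t\ge\bar t$, the matrix $Z_+$ is an answer of type (b). □

In what follows, the method is always stopped after $K$ iterations.

## 4 Reducing the size of a linear matrix inequality

Let $\omega(a_1,a_2,a_3)$ be the exponent of multiplying an $n^{a_1}\times n^{a_2}$ matrix by an $n^{a_2}\times n^{a_3}$ matrix. This function is symmetric, monotone, positively homogeneous and convex [12]. We use two of the bounds collected, with their sources, in [20, Fact 2.1]:
$$\omega(1,1,1)\le\tfrac94,\qquad\omega(2,1,1)\le\tfrac{25}8 .$$
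By convexity, they imply
$$\omega(1+\beta,1,1)\le\tfrac94+\tfrac78\beta,\qquad0\le\beta\le1. \tag{4.1}$$
Inversion, Cholesky factorization (including the test of positive definiteness) and selection of a maximal independent set of columns have exponent at most $\omega(1,1,1)$; see [6, Chapter 16].

Consider the semidefinite program
$$\text{Find }\ \psi_*=\min_y\{\langle b,y\rangle:\ A(y)-C\succeq0\}. \tag{4.2}$$
Assume that we know numbers $\Omega\ge1$ and $\sigma\in(0,1]$ with the following property: there exist an optimal point $y_*$ and a point $y_f$ such that
$$\|y_*\|_\infty\le\Omega,\qquad\|y_f\|_\infty\le\Omega,\qquad A(y_f)-C\succeq\sigma I_n. \tag{4.3}$$
We call a pair $(y,X)$ an *$\epsilon$-solution* if
$$A(y)-C\succ0,\quad\langle b,y\rangle\le\psi_*+\epsilon,\qquad X\succeq0,\quad\langle C,X\rangle\ge\psi_*-\epsilon,\quad\sum_{i=1}^m|\langle A_i,X\rangle-b^{(i)}|\le\epsilon .$$

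**Proposition 1** (see [20, Theorems 1.2 and A.1]). *Let $m\le n^2$, and assume (4.3). An $\epsilon$-solution of (4.2) can be found with probability at least $1-p$ in*
$$O^*\big(n^{11/4}+n^{9/4}m+n^2m^{5/4}+n^{1/2}m^{9/4}\big)$$
*operations. The hidden logarithms are those of $n$, $1/\epsilon$, $1/p$, $\Omega$, $1/\sigma$ and the magnitude of the data.*

We apply this result only to matrices of size about $m^{15/16}$. For the rest of this section, $O^*$ hides powers of $\ln\frac n\delta$.

**Lemma 3** *Problem $\mathcal P(A,\delta)$ with $m$ matrices of size $r$ can be solved in*
$$O^*\big(m^{25/8}+r^{11/4}+r^{9/4}m+r^2m^{5/4}+r^{1/2}m^{9/4}\big) \tag{4.4}$$
*operations, for any $m,r\le n$.*

**Proof:**
Using the Gram matrix of $A_1,\dots,A_m$, compute an orthonormal basis $\{E_i\}$ of their span. This takes $O^*(m^{9/4}+r^2m^{5/4})$ operations, and the basis has at most $r^2$ elements. Put $E(z)=\sum_iz^{(i)}E_i$, and consider the problem
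$$\min_{z,\mu}\{\mu:\ E(z)+\mu I_r\succeq0,\ \ I_r-E(z)\succeq0\}.$$
Its optimal value belongs to $[-1,0]$, and its optimal points satisfy $0\preceq E(z)\preceq I_r$. Taking the point $(0,1)$ for $y_f$, we see that (4.3) holds with $\Omega=\sqrt r$ and $\sigma=1$.

Apply Proposition 1 with $p=\delta$ and $\epsilon=\frac\delta{6\sqrt r}$. If it returns $\mu\le0$, then $E(z)\succ0$, and we get an answer of type (a).

Otherwise, the optimal value exceeds $-\epsilon$. The two diagonal blocks $Z,W\succeq0$ of the returned matrix then satisfy
$$\operatorname{tr}W\le2\epsilon,\qquad|\operatorname{tr}Z-1|+\sum_i|\langle E_i,Z-W\rangle|\le\epsilon .$$
Consequently, for every $z$,
$$|\langle Z,E(z)\rangle|\le\epsilon\|z\|_\infty+2\epsilon\|E(z)\|_\infty\le3\epsilon\sqrt r\,\|E(z)\|_\infty .$$
Hence $Z/\operatorname{tr}Z$ is an answer of type (b). □

Let us estimate the cost of one iteration of (3.2), excluding Step 2, for matrices of size $k$. The matrices $S(y)$ and $\bar A(h)$ are formed in $O(mk^2)$ operations. A feasible step satisfies $\|s\Delta(h)\|_{(2)}\le\sqrt kR$, so the search at Step 3 needs $O(L)$ factorizations. To form the model, put $V_j=PG_j$, and let $\bar A_i$ be the traceless part of $A_i$. We compute two large products:

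- all matrices $\bar A_iV_j$, as the product of an $mk\times k$ matrix and a $k\times Jr$ matrix;
- all sums $\sum_jV_j^T(\bar A_iV_j)$, as the product of an $r\times Jk$ matrix and a $Jk\times mr$ matrix.

The matrices $V_j$ and $Y$ cost no more than the first product. In particular, for $J=1$ an iteration costs no more than $O(L)$ products of an $mk\times k$ matrix by a $k\times k$ matrix.

**Theorem 3** *Let $m=n^\beta$ with $0\le\beta\le1$. Then problem $\mathcal P(A,\delta)$ can be solved in*
$$O^*\big(n^{\omega(1+\beta,1,1)}+m^{43/16}n^{1/2}\big)\ \le\ O^*\big(m^{7/8}n^{9/4}+m^{43/16}n^{1/2}\big) \tag{4.5}$$
*operations.*

**Proof:**
Fix a small $\zeta>0$. We solve the problem at Step 2 of (3.2) recursively, with at most $\frac1\zeta+3$ levels. The number of variables is $m$ at all levels. From one level to the next, the parameter $L$ grows by at most a constant factor. So there is an integer $\bar L=O(\ln\frac n\delta)$, with a constant depending on $\zeta$, which exceeds $c_3L$ at all levels.

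**1. From size $n$ to size about $m$.** While the current size $k$ exceeds $3m\bar L$, choose
$$J=1,\qquad q=\max\{m\bar L,\ \lfloor kn^{-\zeta}/3\rfloor\}.$$
These parameters satisfy the assumptions of Theorem 2, and $k/q=O(n^\zeta)$. After at most $\frac1\zeta+1$ levels, the size is between $m$ and $3m\bar L$.

The product of the bounds (3.3) telescopes. Therefore, at a level with $k=n^a$, the total number of iterations is $n^{(1-a+\zeta)/2}$, up to logarithmic factors. Apart from the term $\zeta/2$, their total cost has the exponent
$$e(a)=\tfrac{1-a}2+\omega(a+\beta,a,a).$$
This function is convex on $[0,1]$, and $e(0)=\frac12+\beta\le e(1)$. Hence each of these levels costs $O^*(n^{\omega(1+\beta,1,1)})$ operations. They generate $O^*(\sqrt{n/m})$ problems of size $k\le3m\bar L$.

**2. From size about $m$ to size about $m^{15/16}$.** For each of these problems, choose
$$J=\lceil m^{1/16}\rceil,\qquad q=\bar L\,\lceil m^{15/16}\rceil .$$
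For $r\le3q$, the bound (4.4) is $O^*(m^{25/8})$. Indeed, up to logarithms its terms are the powers of $m$ with exponents
$$\tfrac{25}8,\quad\tfrac{165}{64},\quad\tfrac{199}{64},\quad\tfrac{25}8,\quad\tfrac{87}{32}.$$
If $k<3q$, we apply Lemma 3 directly. Otherwise, the assumptions of Theorem 2 hold. Then method (3.2) needs $O^*(m^{1/16})$ iterations, and we use Lemma 3 at its Step 2.

It remains to bound the cost of forming the model. Since $Jr=O(m\bar L)$, the first product takes $O^*(m^{\omega(2,1,1)})$ operations. Splitting the second product into blocks, we bound its exponent with respect to $m$ by
$$\omega\big(\tfrac{31}{16},\tfrac{17}{16},\tfrac{15}{16}\big)\le\tfrac{15}{16}\,\omega(2,1,1)+\tfrac1{16}+\tfrac2{16}<\tfrac{25}8 .$$
Thus each problem is solved in $O^*(m^{1/16}\cdot m^{25/8})=O^*(m^{51/16})$ operations. Multiplying by $\sqrt{n/m}$, we get the second term in (4.5). The inequality in (4.5) follows from (4.1). □

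The bound (4.5) depends only on $m$, $n$ and $\delta$. For $m\le n^{8/9}$, its second term does not exceed the size $mn^2$ of the input. What remains is the cost of multiplying $A_1,\dots,A_m$ by one $n\times n$ matrix, which is the first operation in the usual formation of a single Newton system.

Proposition 1 is needed only for large $m$. One can replace Item 2 of the proof by the classical path-following method [15], applied to the problem in the proof of Lemma 3. The second term in (4.5) then becomes $m^{25/8}n^{1/2}$, which is at most $m^{7/8}n^{9/4}$ for $m\le n^{7/9}$.

## 5 Minimizing a linear function and the spectral radius

We now obtain the same guarantee as in Proposition 1, under the same assumption on the data and with the same hidden logarithms.

**Theorem 4** *Let $m\le n$ and $0<\epsilon\le1$, and assume (4.3). An $\epsilon$-solution of (4.2) can be found with probability at least $1-p$ within the number of operations (4.5). In particular, for $m=n$ it can be found in $O^*(n^{51/16})$ operations.*

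**Proof:**
Put $D=1+\|C\|_{(2)}+\Omega\sum_i(\|A_i\|_{(2)}+|b^{(i)}|)$. For $\theta\in[-D,D]$, consider the linear map
$$A_\theta(y_0,y)=\operatorname{Diag}\big(A(y)-y_0C,\ \ \theta y_0-\langle b,y\rangle,\ \ y_0\big)\in\mathcal S_{n+2}.$$
Its value has spectral norm at most $2D$ at the points $(1,y_*)$ and $(1,y_f)$, and at every coordinate vector. Solve $\mathcal P(A_\theta,\delta)$ with $\delta\le\frac{\epsilon\sigma}{24mD^2}$.

An answer of type (a) gives a strictly feasible point $y/y_0$ with objective value below $\theta$.

Consider an answer of type (b), with diagonal blocks $Z$, $u$, $w$. Testing it at $(1,y_f)$, and using $\operatorname{tr}Z+u+w=1$ and $\sigma\le1$, we get
$$\sigma(1-u)-2Du\le2D\delta .$$
Hence $u\ge\frac\sigma{6D}$. Put $X=Z/u$ and $\nu=2D\delta/u\le\frac\epsilon{2m}$. Testing at the coordinate vectors and at $(1,y_*)$, we obtain
$$|\langle A_i,X\rangle-b^{(i)}|\le\nu,\qquad\langle C,X\rangle\ge\theta-\nu,\qquad\theta\le\psi_*+\nu .$$

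Since $|\psi_*|\le D-1$, the answer has type (b) for $\theta=-D$, and type (a) for $\theta=D$. After $O(\ln\frac{2D}\epsilon)$ steps of bisection, we have values $\theta_-$ and $\theta_+$ with answers of types (b) and (a), and $0<\theta_+-\theta_-\le\epsilon/2$. The corresponding $y$ and $X$ satisfy
$$\psi_*\le\langle b,y\rangle<\theta_+\le\psi_*+\epsilon,\qquad\langle C,X\rangle\ge\theta_+-\epsilon\ge\psi_*-\epsilon .$$
So they form an $\epsilon$-solution. Finally, we decrease $\delta$, if necessary, to $p$ divided by the number of calls, and apply Theorem 3. □

Our last application is the relative-scale problem from Section 5 of [14]:
$$\text{Find }\ \phi_*=\min_y\{\|A(y)\|_\infty:\ y^{(1)}=1\}, \tag{5.1}$$
where the matrices $A_i$ are linearly independent. For dense data of full rank, the method of [14] makes about $\sqrt n/\delta$ iterations, and each of them reads the whole input. The following bound is also independent of the instance, and it is polylogarithmic in the accuracy.

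**Corollary 2** *Let $m\le n$ and $0<\delta\le1$. With probability at least $1-p$, a point $y$ with $y^{(1)}=1$ and $\|A(y)\|_\infty\le(1+\delta)\phi_*$ can be found within the number of operations (4.5). The only hidden logarithm is $\ln\frac n{\delta p}$.*

**Proof:**
First minimize $\|A(y)\|_{(2)}$ subject to $y^{(1)}=1$. The exponent of this computation is $\omega(\beta,2,\beta)\le\omega(1+\beta,1,1)$. Indeed, $(2,\beta,\beta)\le(2,1,\beta)$ is not needed here: by convexity between $(2,0,0)$ and $(2,1,1)$, the exponent is at most $2+\frac98\beta\le\frac94+\frac78\beta$, which gives the second bound in (4.5). To keep the first bound as well, we replace exact least squares by a rough estimate.

Draw $m$ independent pairs of Gaussian vectors $u_j,v_j\in R^n$. This would require a separate analysis of conditioning, so instead we use the sparse embedding of Clarkson and Woodruff [22]. It solves a least-squares problem with $n^2$ rows and $m$ columns within a factor of two, with constant probability, in $O^*(mn^2+m^3)$ operations. This cost is within both bounds in (4.5), since $m^3\le mn^2$. Repeating it $O(\ln\frac2p)$ times and keeping the best point, we get a feasible $y$ whose value $\theta_0=\|A(y)\|_{(2)}$ satisfies $\phi_*\le\theta_0\le2\sqrt n\,\phi_*$. Only this estimate is used below.

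For $\theta\in[0,\theta_0]$, apply Theorem 3 with accuracy at most $\delta/6$ to the map
$$y\mapsto\operatorname{Diag}\big(\theta y^{(1)}I_n-A(y),\ \ \theta y^{(1)}I_n+A(y)\big).$$
An answer of type (a) has $y^{(1)}>0$, and gives a feasible point of (5.1) with value below $\theta$. An answer of type (b), tested at a solution of (5.1), gives $\theta-\phi_*\le\frac\delta6(\theta+\phi_*)$. Hence $\theta\le(1+\frac\delta2)\phi_*$. After $O(\ln\frac{2n}\delta)$ steps of bisection, the interval is shorter than $\frac\delta2\phi_*$, and the point attached to its upper end is the required one. □

## 6 Appendix: Some properties of Gaussian matrices

The first four facts are standard (see [4], [21]). Let $B\in\mathcal S_N$, and let $G$ be a Gaussian $N\times p$ matrix. For $u>0$ and either choice of sign,
$$\operatorname{Prob}\Big\{\pm\Big(\tfrac1p\operatorname{tr}G^TBG-\operatorname{tr}B\Big)>2\|B\|_{(2)}\sqrt{\tfrac up}+2\|B\|_\infty\tfrac up\Big\}\le e^{-u}. \tag{6.1}$$
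If a function $\xi$ has Lipschitz constant $\ell$ in the norm $\|\cdot\|_{(2)}$, then
$$\operatorname{Prob}\{\pm(\xi(G)-\mathbf E\,\xi(G))>u\}\le e^{-u^2/(2\ell^2)}. \tag{6.2}$$
Further,
$$\operatorname{Prob}\{\|G\|_\infty>\sqrt N+\sqrt p+\sqrt{2u}\}\le e^{-u}. \tag{6.3}$$
The unit sphere of $R^p$ has a $\frac14$-net with at most $9^p$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net. Apply (6.1) to the single column $Gv$ for each point $v$ of the net, with $u=4p$. We get, with probability at least $1-e^{-p}$,
$$\|G^TBG-(\operatorname{tr}B)I_p\|_\infty\le8\sqrt p\,\|B\|_{(2)}+16p\,\|B\|_\infty. \tag{6.4}$$

**Lemma 4** *Let $B\in\mathcal S_N$ satisfy $\|B\|_\infty\le1$ and $\|B\|^2_{(2)}=q$. Let $F$ and $H$ be independent Gaussian $N\times q$ matrices. With probability at least $1-3e^{-c_1q^2}$,*
$$\|F^TBH\|_{(1)}\ge\frac{q^2}4 .$$

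**Proof:**
By direct computation, $\mathbf E\|BF\|_{(2)}^2=q^2$ and
$$\mathbf E\|BF\|_{(4)}^4=q(\operatorname{tr}B^2)^2+q(q+1)\operatorname{tr}B^4\le3q^3 .$$
Hölder's inequality then gives
$$\mathbf E\|BF\|_{(1)}\ \ge\ \frac{(\mathbf E\|BF\|^2_{(2)})^{3/2}}{(\mathbf E\|BF\|^4_{(4)})^{1/2}}\ \ge\ \frac{q^{3/2}}{\sqrt3}. \tag{6.5}$$
As functions of $F$, the norms $\|BF\|_{(1)}$ and $\|BF\|_{(2)}$ have Lipschitz constants $\sqrt q$ and $1$. By (6.2), for small $c_1$ we have, with probability at least $1-2e^{-c_1q^2}$,
$$\|BF\|_{(1)}\ge\tfrac12q^{3/2},\qquad\|BF\|_{(2)}\le2q .$$

Fix such an $F$. Note that $N\ge q$, and let $\Sigma$ be the diagonal $q\times q$ matrix of singular values of $BF$. Then $\|F^TBH\|_{(1)}$ has the same distribution as $\|\Sigma H_0\|_{(1)}$, where $H_0$ is a Gaussian $q\times q$ matrix.

The expectation of this norm is a convex symmetric function of the diagonal of $\Sigma$. Averaging over permutations, and using (6.5) with $B=I_q$, we obtain
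$$\mathbf E\|\Sigma H_0\|_{(1)}\ \ge\ \frac{\operatorname{tr}\Sigma}q\,\mathbf E\|H_0\|_{(1)}\ \ge\ \frac{q^2}{2\sqrt3}.$$
The function $\|\Sigma H_0\|_{(1)}$ of $H_0$ has Lipschitz constant $\|\Sigma\|_{(2)}\le2q$. Since $\frac1{2\sqrt3}>\frac14$, one more application of (6.2) completes the proof. □
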